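# Reductions for Stable Sets of Small Surplus

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surplus of a stable set $S$ is the weight of its neighborhood $N(S)$ minus its own weight. For the maximum stable set problem, the contraction theorem of Sewell, Jacobson, and Kaul replaces $S\cup N(S)$ by at most one node when the surplus is one. This paper gives a replacement for every surplus $k$. If the weights are positive integers and no subset of $S$ has negative surplus, then the $n$ nodes of $S\cup N(S)$ can be replaced by $2^{O(k)}\log n$ nodes, and the optimal value changes by a known constant. For $k\ge2$ and $n\ge 2^{k+2}$, this bound is best possible, up to the constant in the exponent, among local replacements whose nodes inherit the outside neighbors of subsets of $N(S)$. For unit weights, every graph can be reduced in polynomial time to one with no more nodes in which each nonempty stable set $S$ has surplus at least three and at least $\Omega(\sqrt{\log|S|})$. Quasi-polynomial time gives $\Omega(\log |S|)$.

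*Key words:* Maximum stable set; reductions; surplus; important separators; perfect hashing

## 1. Introduction

A set of nodes in a graph is *stable* if no edge joins two of them. Exact algorithms for the maximum stable set (MSS) and maximum weight stable set (MWSS) problems rely on reductions, which exchange part of the graph for something smaller while changing the optimal value by a known amount. Several of the most general reductions are governed by the *surplus* of a stable set $S$, which is the weight of $N(S)$ minus the weight of $S$. For the MSS problem, a stable set of minimum surplus can be deleted along with its neighbors if that surplus is at most zero [17,23]. If the minimum is one, then the set and its neighbors can be contracted to one node or deleted. This rule is due to Chen, Kanj, and Xia [2] for unit weights, and its weighted form is Theorem 10 of Sewell, Jacobson, and Kaul [24]. Together the rules leave a graph in which every nonempty stable set has surplus at least two.

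Later work has kept this threshold. The algorithms of Lokshtanov et al. [19] and of Harris and Narayanaswamy [10] reduce the sets of surplus at most one, and the latter deals with surplus two by branching. Single nodes of degree three, and some of degree four, can be eliminated [7]. The struction [6], its weighted variants [8], and edge expansion [25] apply more widely, but they create nodes for the stable sets of the region being removed and may enlarge the graph (see [9] for a survey). The kernels of Lampis [16] and of Kratsch and Wahlström [15] depend on a parameter of the whole graph, so they do not address a set of small surplus inside an otherwise arbitrary graph. We know of no earlier rule that replaces $S\cup N(S)$ by a sublinear number of nodes for all sets of a fixed surplus $k\ge 2$.

This paper supplies such a rule and determines how small the replacement can be. Let the weights be positive integers, let $S$ have surplus $k$ and no subset of negative surplus, and let $n=|S\cup N(S)|$. Section 2 expresses the interaction between $S\cup N(S)$ and the remaining graph through a cut function. Section 3 proves the main result, Theorem 11, which replaces these $n$ nodes by $2^{O(k)}\log n$ nodes. The set $N(S)$ need not be stable, and all of its nodes may have neighbors elsewhere. Section 4 shows that local replacements, as defined in Section 2, need $2^{\Omega(k)}\log n$ nodes in the worst case when $k\geq 2$ and $n\ge2^{k+2}$. Section 5 shows how to find the sets to be replaced when the weights are one. In polynomial time, the guarantee of surplus two becomes $\max\{3,\Omega(\sqrt{\log|S|})\}$.

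These results are theoretical, and the constants are large. They also do not supersede the theorem of [24] where that theorem applies, since it uses at most one node and allows real weights. Complementing a stable set gives a node cover, so each result has an equivalent form for the minimum node cover problem.

## 2. Surplus, Gadgets, and Closed Sets

In Sections 2 and 3, $G=(V,E)$ is a graph with positive integer weights $b$. For $U\subseteq V$, let $N(U)$ be the set of nodes outside $U$ that have a neighbor in $U$, and let $N[U]=U\cup N(U)$. The weight of an MWSS is $\alpha_b(G)$, and the surplus of a stable set $S$ is $\sigma_b(S)=b(N(S))-b(S)$. The subscript is dropped for unit weights. Logarithms have base two, and $[q]=\{1,\dots,q\}$.

The result to be extended is Theorem 10 of [24].

**Theorem 1 (Sewell, Jacobson, and Kaul)** *Let $S$ be a stable set with $\sigma_b(S)=k=\min_{v\in N(S)}b_v$, all of whose nonempty subsets have surplus at least $k$. Form $G'$ by contracting $N[S]$ to a node of weight $k$ if $N(S)$ is stable, and by deleting $N[S]$ otherwise. Then $\alpha_b(G)=\alpha_b(G')+b(S)$.*

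Call a stable set *admissible* if none of its subsets has negative surplus. After the reduction for sets of nonpositive surplus has been applied, every stable set is admissible. Fix a nonempty admissible set $S$, and put $T=N(S)$, $k=\sigma_b(S)$, and $n=|N[S]|$.

A *gadget* for $S$ is a graph $Q$ with nonnegative weights in which each node $z$ is given a set $T_z\subseteq T$, called its *scope*. For $X\subseteq T$, let $Q|X$ be the subgraph induced by the nodes whose scopes lie in $X$. The gadget is *exact with offset* $\beta$ if

$$\alpha_b(G[S\cup X])=\alpha_b(Q|X)+\beta\qquad\text{for all }X\subseteq T.$$

To *substitute* $Q$ is to delete $N[S]$, add $Q$, and join each $z$ to all remaining nodes of $G$ that had a neighbor in $T_z$. Theorem 1 substitutes a gadget with at most one node.

**Proposition 2** *If $G'$ is obtained by substituting an exact gadget with offset $\beta$, then $\alpha_b(G)=\alpha_b(G')+\beta$.*

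**Proof.** Let $J$ be stable in $G-N[S]$, and let $X=T\setminus N(J)$. The best way to complete $J$ inside $N[S]$ adds $\alpha_b(G[S\cup X])$. The best way to complete it inside $Q$ adds $\alpha_b(Q|X)$. Maximizing over $J$ gives the result. ■

Conversely, a gadget that is valid with the same offset whatever is attached to $T$ must be exact. To see this, attach one very heavy node to $T\setminus X$.

For $Y,H,X\subseteq T$, define

$$g(Y)=b(Y)-b(\{s\in S:N(s)\subseteq Y\}),\qquad r(H)=\min_{H\subseteq Y\subseteq T}g(Y),$$

$$\rho(X)=\min\{r(T\setminus X'):X'\subseteq X,\ X'\text{ stable}\}.$$

Admissibility gives $g\ge0$, and $g(T)=k$. Hence $r$ and $\rho$ take values in $\{0,\dots,k\}$. For unit weights, $r$ is the rank function of a strict gammoid [11], although this fact will not be needed.

**Proposition 3** *For every $X\subseteq T$, $\alpha_b(G[S\cup X])=b(S)+k-\rho(X)$. The function $r$ can be evaluated in polynomial time.*

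**Proof.** If $X'\subseteq X$ is stable, then the heaviest stable set of $G[S\cup X]$ that meets $T$ exactly in $X'$ has weight $b(T)-g(T\setminus X')$. Maximize over $X'$. Since subsets of stable sets are stable, $g$ may be replaced by $r$ in this maximum, and $b(T)=b(S)+k$. Applying the formula with the edges inside $T$ removed shows that $b(T)-r(H)$ is the weight of an MWSS in the bipartite graph between $S$ and $T\setminus H$. This is a minimum cut computation. ■

For $k=0$ the empty gadget is therefore exact, so assume from now on that $k\ge1$.

**Example 4** *Suppose the weights are one and every nonempty $S'\subseteq S$ has surplus at least $k$. A stable set of $G[N[S]]$ that meets $S$ in $S'\neq\emptyset$ has at most $|S'|+|T|-|N(S')|\le|S|$ nodes. Thus $\alpha(G[S\cup X])=\max\{|S|,|X|\}$ for every stable $X\subseteq T$. One such graph has a stable set $T=\{v_1,\dots,v_t\}$ and nodes $s_1,\dots,s_{t-k}$, with $s_i$ adjacent to $v_i,\dots,v_{i+k}$. For $k\ge2$, Theorem 1 applies to no subset of $S$. Corollary 9 of [24] contracts $S$ but keeps all of $T$. Listing the stable subsets of $T$ that are larger than $S$ takes at least $\binom{t}{k-1}$ nodes. For fixed $k$, Theorem 11 will use $O(\log t)$.*

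We next write $g$ as a cut function. By admissibility and the weighted form of Hall's theorem, a maximum flow gives integers $f(s,v)\ge0$ on the edges between $S$ and $T$ with $\sum_v f(s,v)=b_s$ and $\sum_s f(s,v)\le b_v$. Create *tokens*, each with a *home* and a *span*, as follows.

- Each edge $(s,v)$ gives $\min\{f(s,v),k+1\}$ tokens with home $v$ and span $N(s)$.
- Each $v\in T$ gives $b_v-\sum_s f(s,v)$ tokens with home $v$ and span $\{\infty\}$, where $\infty\notin T$.

There are $k$ tokens of the second kind, and at most $M=k+(k+1)n^2$ in all. For $Y\subseteq T$, let $\partial Y$ be the set of tokens whose home is in $Y$ and whose span is not contained in $Y$.

Without the truncation at $k+1$, we would have $|\partial Y|=g(Y)$. Indeed, the only part of $b(Y)$ left uncounted is the flow from nodes $s$ with $N(s)\subseteq Y$, and each of these sends exactly $b_s$. With the truncation, the two numbers agree whenever either is at most $k$. Hence $r(H)=\min_{Y\supseteq H}|\partial Y|$.

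Both $\partial(Y\cup Y')$ and $\partial(Y\cap Y')$ lie in $\partial Y\cup\partial Y'$, and a token that belongs to both lies in $\partial Y\cap\partial Y'$. Thus $d_D(Y)=|\partial Y\setminus D|$ is submodular for every set $D$ of tokens. Let $r_D(H)$ be the minimum of $d_D(Y)$ over $H\subseteq Y\subseteq T$. Let $\mathrm{cl}_D(H)$ be the union of the minimizers, which is a minimizer by submodularity. We omit $D$ when it is empty. A set $F\subseteq T$ is *closed* if $|\partial F'|>|\partial F|$ whenever $F\subsetneq F'\subseteq T$.

**Proposition 5** *Let $H\subseteq T$ and let $D$ be a set of tokens.*

*(1) The set $\mathrm{cl}(H)$ is closed and can be computed in polynomial time. Every closed set $F$ has $|\partial F|\le k$.*

*(2) If $H\subseteq H'\subseteq T$ and $H'\not\subseteq\mathrm{cl}_D(H)$, then $r_D(H')>r_D(H)$.*

*(3) If $F$ is closed, $H\subseteq F$, and $D\subseteq\partial F$, then $\mathrm{cl}_D(H)\subseteq F$.*

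**Proof.** The set $\mathrm{cl}_D(H)$ contains every minimizer. This gives (2) and shows that $\mathrm{cl}(H)$ is closed. It also gives $\mathrm{cl}(H)=\{v:r(H\cup\{v\})=r(H)\}$, which can be computed by Proposition 3. A closed set has $|\partial F|\le|\partial T|=k$.

For (3), let $Y=\mathrm{cl}_D(H)$. Since $d_D(F\cap Y)\ge d_D(Y)$, submodularity gives $d_D(F\cup Y)\le d_D(F)=|\partial F|-|D|$. Hence $|\partial(F\cup Y)|\le|\partial F|$, and so $Y\subseteq F$. ■

## 3. Contraction Reductions for Larger Surplus

This section constructs exact gadgets. Surplus two is treated first, because there a direct construction saves nodes even when $S$ is small.

### 3.1. *Surplus Two*

For $|S|=1$, the next theorem is the known reduction of a node of degree three (see [7]).

**Theorem 6** *Suppose the weights are one, $\sigma(S)=2$, and every nonempty subset of $S$ has surplus at least two. Then $S$ has an exact gadget with unit weights, offset $|S|$, and at most $|T|$ nodes.*

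**Proof.** For each $v\in T$ such that $T\setminus\{v\}$ is stable, create a node with scope $T\setminus\{v\}$. Make these nodes a clique, and remove one edge of the clique if $T$ is stable. By Example 4, $\alpha(G[S\cup X])-|S|$ is two if $X=T$ and $T$ is stable. Otherwise it is one if $X$ contains a stable set $T\setminus\{v\}$, and zero if it does not. The number $\alpha(Q|X)$ takes the same value in each case. ■

### 3.2. *Tests*

A node of a gadget can detect only whether its scope lies in $X$. The task is therefore one of nonadaptive group testing [14]: we need a few subsets of $T$ such that $r(H)$ can be read off from which of them meet $H$. For a set $Z$ of tokens, define

$$\mathrm{Test}(Z)=\{v\in T:\ \partial F\cap Z\ne\emptyset\text{ for every closed set }F\text{ containing }v\}.$$

This set grows with $Z$. The definition adapts the random sampling of important separators introduced by Marx and Razgon [21] and developed further in [4,5]. The procedure in Figure 1 decides membership.

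```
Check(v, Z)
  Y = cl({v}),  P = ∅
  While ∂Y ∩ Z ≠ ∅
      Choose a ∈ ∂Y ∩ Z and add it to P
      If span(a) = {∞}, return "yes"
      Y = cl(Y ∪ span(a))
  Return "no"
```

Fig. 1. The Check Algorithm.

**Proposition 7** *Membership in $\mathrm{Test}(Z)$ can be decided in polynomial time. If $v\in\mathrm{Test}(Z)$, then $v\in\mathrm{Test}(P)$ for some $P\subseteq Z$ with $|P|\le k$.*

**Proof.** We claim that every closed $F$ with $v\in F$ and $\partial F\cap P=\emptyset$ contains $Y$. This holds initially by Proposition 5(3). Suppose $a$ has just been added to $P$. Such an $F$ contains the old $Y$, and hence the home of $a$. As $a\notin\partial F$, it also contains the span of $a$. If the span is $\{\infty\}$, then no such $F$ exists. Otherwise $F$ contains the new $Y$, again by Proposition 5(3).

Consequently, the answer "yes" implies $v\in\mathrm{Test}(P)\subseteq\mathrm{Test}(Z)$. If the answer is "no", then the closed set $Y$ shows that $v\notin\mathrm{Test}(Z)$. The values of $|\partial Y|$ at the starts of the iterations lie in $[k]$, and they increase strictly by Proposition 5(2). Thus there are at most $k$ iterations. ■

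The next proposition says that few tokens matter for any one node. Its proof is the usual argument for the bound of $4^k$ on important separators [3,20].

**Proposition 8** *For each $v\in T$ there is a set $W_v$ of fewer than $4^k$ tokens with the following property. For every closed set $F$ containing $v$, there is a set $Y\subseteq T$ containing $v$ with $\partial Y\subseteq\partial F\cap W_v$.*

**Proof.** Fix an order on the tokens. Given $F$, start with $H=\{v\}$ and $D=\emptyset$. While $r_D(H)>0$, let $Y=\mathrm{cl}_D(H)$ and examine the first token $a$ of $\partial Y\setminus D$. If $a\in\partial F$, add $a$ to $D$. Otherwise, replace $H$ by $Y\cup\mathrm{span}(a)$.

The conditions $v\in H\subseteq F$ and $D\subseteq\partial F$ are preserved. Indeed, $Y\subseteq F$ by Proposition 5(3), so $a\notin\partial F$ implies $\mathrm{span}(a)\subseteq F$.

Each step increases $2|D|+r_D(H)$. A step of the first kind lowers $r_D(H)$ by at most one, and a step of the second kind raises it by Proposition 5(2). Since

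$$0\le 2|D|+r_D(H)\le 2|D|+(|\partial F|-|D|)\le2k,$$

there are at most $2k$ steps. The token examined in a step depends only on $v$ and the kinds of the preceding steps. Hence at most $2^{2k}-1$ tokens are examined over all choices of $F$. Let $W_v$ be the set of these tokens. On termination, $Y=\mathrm{cl}_D(H)$ satisfies $\partial Y\subseteq D\subseteq\partial F\cap W_v$. ■

As in color coding [1], the tokens will be hashed to a small alphabet. We use two constructions from [22].

**Theorem 9 (Naor, Schulman, and Srinivasan)**

*(1) For $M,w\ge2$, one can construct in time polynomial in $M$ and $w$ a family of $w^{O(1)}\log M$ maps $[M]\to[w^2]$ such that every set of at most $w$ elements is mapped injectively by some member.*

*(2) For $q\ge t\ge2$, one can construct in time $2^{O(t)}q^{O(1)}$ a family of $2^{O(t)}\log q$ subsets of $[q]$ such that, for all disjoint $P,\Lambda\subseteq[q]$ with $|P|+|\Lambda|\le t$, some member contains $P$ and avoids $\Lambda$.*

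Put $w=k4^k$ and $q=w^2$. Let $\mathcal H$ be the family from (1), viewed as maps from tokens to symbols in $[q]$. Let $\mathcal C$ be the family from (2) with $t=2k$. Then $|\mathcal H|=2^{O(k)}\log n$ and $|\mathcal C|=2^{O(k)}$. Define

$$T_{h,C}=\mathrm{Test}(h^{-1}(C))\qquad(h\in\mathcal H,\ C\in\mathcal C).$$

A set $\Lambda\subseteq[q]$ *explains $H$ under $h$* if $T_{h,C}\cap H=\emptyset$ for every $C\in\mathcal C$ that is disjoint from $\Lambda$.

**Proposition 10** *Let $H\subseteq T$ and $0\le j\le k$. Then $r(H)\le j$ if and only if, for every $h\in\mathcal H$, some set of at most $j$ symbols explains $H$ under $h$.*

**Proof.** Suppose $r(H)\le j$. Let $F=\mathrm{cl}(H)$ and $\Lambda=h(\partial F)$, so that $|\Lambda|\le j$. If $C\cap\Lambda=\emptyset$, then $\partial F$ avoids $h^{-1}(C)$, and hence no node of $F$ is in $T_{h,C}$.

For the converse, start with $B=\emptyset$ and add nodes of $H\setminus\mathrm{cl}(B)$ to $B$, one at a time, until $H\subseteq\mathrm{cl}(B)$. Each addition raises $r(B)$, so $|B|\le k$. At the end, $r(H)\le r(B)$. The set $W=\bigcup_{v\in B}W_v$ has at most $w$ tokens, so some $h\in\mathcal H$ is injective on $W$. Let $\Lambda$ explain $H$ under this $h$, with $|\Lambda|\le j$, and let $Z=h^{-1}([q]\setminus\Lambda)$.

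Suppose some $v\in B$ belongs to $\mathrm{Test}(Z)$. By Proposition 7, $v\in\mathrm{Test}(P)$ for a set $P\subseteq Z$ of at most $k$ tokens. Some $C\in\mathcal C$ contains $h(P)$ and avoids $\Lambda$. Then $v\in T_{h,C}\cap H$, contrary to the choice of $\Lambda$.

Hence each $v\in B$ lies in a closed set $F$ with $\partial F\subseteq h^{-1}(\Lambda)$. Proposition 8 gives a set $Y_v$ containing $v$ with $\partial Y_v\subseteq W\cap h^{-1}(\Lambda)$. The union $Y$ of the sets $Y_v$ contains $B$ and satisfies the same inclusion. Therefore

$$r(H)\le r(B)\le|\partial Y|\le|W\cap h^{-1}(\Lambda)|\le|\Lambda|\le j.\qquad ■$$

### 3.3. *Arbitrary Surplus*

The criterion in Proposition 10 can be enforced by ordinary edges. This yields the main theorem.

**Theorem 11** *Let $G$ have positive integer weights. Let $S$ be a nonempty stable set with $\sigma_b(S)=k$ and no subset of negative surplus, and let $n=|N[S]|$. Then $S$ has an exact gadget with unit weights, offset at most $b(S)$, and $2^{O(k)}\log n$ nodes. The gadget and its offset can be computed deterministically in time $2^{O(k)}$ times a polynomial in the input size.*

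**Proof.** The case $k=0$ was settled after Proposition 3. For $k\ge1$, we first construct a weighted gadget $Q$ whose nodes are partitioned into cliques of three types.

(a) One clique consists of *level nodes* $u_0,\dots,u_k$.

(b) For each $h\in\mathcal H$ and $p\in[k]$, one clique consists of *symbol nodes* $(h,p,c)$ with $c\in[q]\cup\{0\}$.

(c) For each $h\in\mathcal H$ and $C\in\mathcal C$, one clique consists of *pointer nodes* $(h,C,p)$ with $p\in[k]$, together with a *test node* $z_{h,C}$ if $T_{h,C}$ is stable.

The weight of $u_j$ is $2k-j$, and every other node has weight $k$. The scope of $z_{h,C}$ is $T_{h,C}$, and all other scopes are empty. Add the following edges between cliques.

- Join $u_j$ to $(h,p,c)$ if $p>j$ and $c\neq0$.
- Join $(h,C,p)$ to $(h,p,c)$ if $c\notin C$.
- Join two test nodes if the union of their scopes is not stable in $G$.

Let $\nu=1+|\mathcal H|(k+|\mathcal C|)$ be the number of cliques. We claim that

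$$\alpha_b(Q|X)=\nu k+k-\rho(X)\qquad\text{for all }X\subseteq T.\tag{1}$$

Let $j=\rho(X)$, and choose a stable $X'\subseteq X$ with $r(T\setminus X')=j$. Select $u_j$. For each $h$, Proposition 10 gives a set $\Lambda_h$ of at most $j$ symbols that explains $T\setminus X'$. Select symbol nodes that list $\Lambda_h$ in positions $p=1,\dots,|\Lambda_h|$ and have $c=0$ in the other positions.

Now consider a pair $(h,C)$. If $C$ contains the symbol in some position $p$, select one such pointer $(h,C,p)$. Otherwise $T_{h,C}\subseteq X'$, so the node $z_{h,C}$ exists and lies in $Q|X$. Select it. The selected test nodes are mutually nonadjacent because $X'$ is stable. We have thus obtained a stable set of $Q|X$ of weight $\nu k+k-j$.

Conversely, consider any stable set of $Q|X$. If it misses a clique, then its weight is at most $(\nu-1)k+k\le\nu k+k-\rho(X)$. Otherwise it contains some $u_j$ and has weight $\nu k+k-j$. The union $X'$ of the scopes of its nodes is a stable subset of $X$.

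For each $h$, let $\Lambda_h$ be the set of nonzero symbols in the selected nodes $(h,p,c)$. The edges at $u_j$ give $|\Lambda_h|\le j$. If $C\cap\Lambda_h=\emptyset$, then every pointer $(h,C,p)$ is adjacent to a selected symbol node. Hence $z_{h,C}$ is selected, and $T_{h,C}\subseteq X'$. So $\Lambda_h$ explains $T\setminus X'$ under $h$, and Proposition 10 gives $\rho(X)\le r(T\setminus X')\le j$. This proves (1).

By (1) and Proposition 3, $Q$ is exact with offset $b(S)-\nu k$. Replace each node of weight $x$ by $x$ mutually nonadjacent copies of weight one, with the same scope and the same neighbors. This does not change $\alpha_b(Q|X)$, and it leaves at most $2k\nu(q+1)=2^{O(k)}\log n$ nodes. The time bound follows from Proposition 7 and Theorem 9. ■

An MWSS of $G$ is easily recovered from an MWSS of the reduced graph. Keep the nodes outside $Q$, let $X$ be the union of the scopes of the nodes chosen in $Q$, and add an MWSS of $G[S\cup X]$. The last graph is bipartite because $X$ is stable.

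The reduction also applies to the hypergraphs produced by the clique projections in Section 5 of [24]. There a set is stable if it contains no hyperedge, and the *underlying graph* consists of the hyperedges with two nodes.

**Corollary 12** *Let $S$ satisfy the hypotheses of Theorem 11 in the underlying graph $G$ of a hypergraph, and suppose every hyperedge that meets $S$ has two nodes. Then $N[S]$ can be replaced by $2^{O(k)}\log n$ nodes so that the optimal value changes by a known constant and the maximum size of a hyperedge does not increase.*

**Proof.** Delete $N[S]$ and the hyperedges that meet it, and add the gadget $Q$, whose offset is $\beta$. For each hyperedge $e$ that meets $T$ but not $S$, add every set obtained from $e$ by replacing each $v\in e\cap T$ with a node of $Q$ whose scope contains $v$.

If $I$ is stable in the original hypergraph, then $I\setminus N[S]$ together with an MWSS of $Q|(I\cap T)$ is stable in the new one, and it has weight at least $b(I)-\beta$.

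Conversely, let $I'$ be stable in the new hypergraph. Let $J$ be its part outside $Q$, and let $X$ be the union of the scopes of its nodes in $Q$. Then $J\cup X$ contains no original hyperedge. Hence $J$ together with an MWSS of $G[S\cup X]$ is stable, and it has weight at least $b(I')+\beta$. ■

## 4. Lower Bounds for Gadgets

This section shows that both the exponential dependence on $k$ and the factor $\log n$ in Theorem 11 are necessary. The graphs have unit weights, while the gadgets may have any nonnegative real weights. The bounds concern exact gadgets only, and they do not restrict reductions that inspect or alter the rest of the graph.

In this section, $\lambda\ge4$, $\ell\ge0$, and $m\ge2$ are integers, and

$$q=2^\lambda,\qquad \delta=\Big(\frac{2\lambda+1}{q}\Big)^{\ell}.$$

A *choice* $\omega=(v,A_1,\dots,A_\ell)$ consists of sets $A_j\subseteq[q]$ of size $q/2$ and a word $v\in A_1\times\dots\times A_\ell$. Let $\Phi(\omega)$ be the set of words $u\in[q]^\ell$ for which there is a position $j$ such that

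$$u_i=v_i\ \ (i<j),\qquad u_j\notin A_j,\qquad u_i\in A_i\ \ (i>j).$$

A set $U\subseteq[q]^\ell$ *isolates* $\omega$ if $v\in U$ and $U\cap\Phi(\omega)=\emptyset$. The following induction is modeled on the rectangle bound of Kaibel and Weltge [12].

**Proposition 13** *Any fixed $U\subseteq[q]^\ell$ isolates a uniformly random choice with probability at most $\delta$.*

**Proof.** The case $\ell=0$ is trivial. For $\ell\ge1$, let $\delta'$ be the bound for length $\ell-1$. Write $v=pc$ with $c\in[q]$, put $A=A_\ell$, and let $\omega'=(p,A_1,\dots,A_{\ell-1})$. The pair $(c,A)$ is independent of $\omega'$. For $B\subseteq[q]$, define

$$U_p=\{c':pc'\in U\},\qquad U^B=\{p':p'c'\in U\text{ for some }c'\in B\}.$$

Suppose $U$ isolates $\omega$. Then $c\in U_p\subseteq A$, since $pc'\in\Phi(\omega)$ for every $c'\notin A$. Moreover, both $U^A$ and $U^{\{c\}}$ isolate $\omega'$. Indeed, both contain $p$, and appending a letter of $A$ to a word of $\Phi(\omega')$ gives a word of $\Phi(\omega)$.

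First consider the outcomes with $|U_p|\le\lambda$. For fixed $A$, the set $U^A$ isolates $\omega'$ with probability at most $\delta'$. For fixed $A$ and $\omega'$, the letter $c$ is uniform in $A$, so it lies in $U_p$ with probability at most $2\lambda/q$. These outcomes contribute at most $2\lambda\delta'/q$.

Next consider the outcomes with $|U_p|>\lambda$. For fixed $c$, the set $U^{\{c\}}$ isolates $\omega'$ with probability at most $\delta'$. For fixed $c$ and $\omega'$, the set $A\setminus\{c\}$ is a uniform subset of size $q/2-1$ of the other $q-1$ letters. It contains $\lambda$ prescribed letters with probability at most $2^{-\lambda}$. These outcomes contribute at most $\delta'/q$, and the two contributions sum to $\delta$. ■

We now define a bipartite graph $G_{\lambda,\ell,m}$ with sides $S$ and $T$. The set $T$ consists of

- two nodes $x_1,x_2$;
- a *letter node* $y_{j,c}$ for each $j\in[\ell]$ and $c\in[q]$;
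- a *word node* $t_{i,u}$ for each $i\in[m]$ and each word $u$ over $[q]$ of length at most $\ell$.

For the empty word, the *parents* of $t_{i,\emptyset}$ are $x_1$ and $x_2$. For a word $uc$ of length $j$, the parents of $t_{i,uc}$ are $t_{i,u}$ and $y_{j,c}$. For each word node $t_{i,u}$, the set $S$ has a node $s_{i,u}$ adjacent to $t_{i,u}$ and to its two parents.

The edges $(s_{i,u},t_{i,u})$ match $S$ into $T$, so $S$ is admissible. Its surplus is $q\ell+2$. The graph has between $mq^\ell$ and $6mq^\ell$ nodes.

**Proposition 14** *Every exact gadget for $S$ in $G_{\lambda,\ell,m}$ has at least $\dfrac{\log m}{\delta\log(e/\delta)}$ nodes.*

**Proof.** Let $Q$ be an exact gadget. For a node $z$ of $Q$ and $i\in[m]$, let $U_{z,i}=\{u\in[q]^\ell:t_{i,u}\in T_z\}$. Fix a choice $\omega$ and distinct $i,i'\in[m]$. We first find a node $z$ such that $U_{z,i}$ isolates $\omega$ and $U_{z,i'}$ does not. Put

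$$Z=\{y_{j,c}:j\in[\ell],\,c\in A_j\}\cup\{t_{i,v_1\cdots v_{j-1}c}:j\in[\ell],\,c\notin A_j\}\cup\{t_{i',\emptyset}\},$$

so that $|Z|=q\ell+1$. Obtain $Y$ from $Z$ by repeatedly adding any word node whose parents are both present. Then $Y$ contains $t_{i',v}$ and every $t_{i,u}$ with $u\in\Phi(\omega)$. By induction on length, it contains no $t_{i,u}$ with $u$ a prefix of $v$. In particular, $t_{i,v}$ belongs to $X=T\setminus Y$.

The set $X$, together with the nodes of $S$ that correspond to the word nodes in $Y\setminus Z$, is stable. Its size is $|T|-|Z|=|S|+1$. On the other hand, $S$ has the following perfect matching with $T\setminus(Z\cup\{t_{i,v}\})$.

- Match $s_{i,\emptyset}$ to $x_1$, and $s_{i',\emptyset}$ to $x_2$.
- For $j\in[\ell]$, match $s_{i,v_1\cdots v_j}$ to $t_{i,v_1\cdots v_{j-1}}$.
- For $j\in[\ell]$ and $c\notin A_j$, match $s_{i,v_1\cdots v_{j-1}c}$ to $y_{j,c}$.
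- Match every other node of $S$ to its own word node.

Hence deleting $t_{i,v}$ from the subgraph induced by $S\cup X$ lowers its stability number from at least $|S|+1$ to at most $|S|$. By exactness, $Q|X\ne Q|(X\setminus\{t_{i,v}\})$. Some node $z$ therefore has $t_{i,v}\in T_z\subseteq X$. For this node, $U_{z,i}$ isolates $\omega$ and $v\notin U_{z,i'}$, as required.

We finish with the entropy bound for separating systems [13]. For fixed $\omega$, assign to each $i$ the binary vector that records, for every $z$, whether $U_{z,i}$ isolates $\omega$. These $m$ vectors are distinct. Let $\xi_z(\omega)$ be the fraction of them that have a one in position $z$. The entropy of a bit with mean $\xi$ is at most $\varphi(\xi)=\xi\log(e/\xi)$. Taking $i$ uniformly at random and using subadditivity of entropy, we get

$$\log m\le\sum_z\varphi(\xi_z(\omega)).$$

The function $\varphi$ is concave and increasing on $[0,1]$. By Proposition 13, the mean of $\xi_z(\omega)$ over $\omega$ is at most $\delta$. Averaging over $\omega$ gives $\log m\le|V(Q)|\,\varphi(\delta)$. ■

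**Theorem 15**

*(1) For all $k\ge2$ and $n\ge2^{k+2}$, some graph with at most $n$ nodes has an admissible set of surplus at most $k$ for which every exact gadget has $\Omega\big((4/3)^{k/16}\log n\big)$ nodes.*

*(2) For every fixed $0<\varepsilon<1$ and infinitely many $n$, some graph with $n$ nodes has an admissible set of surplus $O(\log n)$ for which every exact gadget has at least $n^{1-\varepsilon}$ nodes.*

**Proof.**

(1) Take $\lambda=4$, $\ell=\lfloor(k-2)/16\rfloor$, and $m=\lfloor n/(6\cdot16^\ell)\rfloor$. Since $16^\ell\le n^{1/4}/2$, we have $m\ge\lfloor n^{3/4}/3\rfloor\ge2$ and $\log m=\Omega(\log n)$. Also $\delta=(9/16)^\ell$, so $\delta\log(e/\delta)=O(\sqrt\delta)=O((3/4)^\ell)$. Apply Proposition 14.

(2) Fix $\lambda\geq4$ with $2\lambda+1\le q^{\varepsilon/2}$, take $m=2$, and let $\ell$ grow. Then $n=\Theta(q^\ell)$, and the surplus is $q\ell+2=O(\log n)$. Proposition 14 gives $\Omega(q^{(1-\varepsilon/2)\ell}/\ell)$ nodes, which exceeds $n^{1-\varepsilon}$ for large $\ell$. ■

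Theorem 11 gives gadgets with at most $\sqrt n$ nodes, for large $n$, when the surplus is a sufficiently small multiple of $\log n$. By part (2), no bound $n^{1-\varepsilon}$ holds for all multiples of $\log n$.

## 5. Finding the Reductions

Theorem 11 assumes that $S$ is given. This section shows how to find suitable sets. All weights are one, and $n$ now denotes the number of nodes of $G$.

A stable set, possibly empty, is *critical* if it minimizes $\sigma$. A critical set $I(G)$ of maximum cardinality can be found in polynomial time [17]. Every nonempty stable set of $G-N[I(G)]$ has positive surplus in that graph, since otherwise it could be added to $I(G)$.

A *crown* is a stable set $J$ such that $N(J)$ can be matched into $J$. A crown satisfies $\alpha(G)=|J|+\alpha(G-N[J])$. Every critical set is a crown. Otherwise, by Hall's theorem, some $W\subseteq N(J)$ has fewer than $|W|$ neighbors in $J$, and removing these neighbors lowers the surplus. The next proposition is a form of Larson's decomposition [18], and its short proof is included.

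**Proposition 16** *Every crown $J$ of $G$ is contained in $N[I(G)]$.*

**Proof.** Let $I=I(G)$, and let $\mu$ match $N(J)$ into $J$. A matching of $N(I)$ into $I$ sends $J\cap N(I)$ injectively into $I\cap N(J)$. Likewise, $\mu$ sends $I\cap N(J)$ injectively into $J\cap N(I)$, so it maps the first of these sets onto the second. Hence $\mu(v)\notin N[I]$ for every $v\in N(J)\setminus N[I]$. It follows that $J\setminus N[I]$ has surplus at most zero in $G-N[I]$, and so it is empty. ■

For a stable set $A$, let $A^*=A\cup I(G-N[A])$. If $J$ is stable in $G-N[A]$, then $\sigma(A\cup J)$ is $\sigma(A)$ plus the surplus of $J$ in $G-N[A]$. Thus $A^*$ has minimum surplus among the stable sets that contain $A$. Furthermore,

$$\sigma\big((A\cup\{w\})^*\big)>\sigma(A^*)\qquad\text{for every }w\notin N[A^*].\tag{2}$$

Otherwise $w$ would lie in a critical set of $G-N[A]$, and Proposition 16 would put it in $N[A^*]$. As in [19], such an increase will bound the depth of a search.

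Suppose every stable set has nonnegative surplus. For $U\subseteq V$, let $U_0$ be the set of isolated nodes of $G[U]$. Each node of the disjoint sets $U\setminus U_0$ and $N(U_0)$ has a neighbor in $U$, so at least $|U|$ nodes have a neighbor in $U$. By Hall's theorem, there is a permutation $\pi$ of $V$ such that $\pi(v)$ is adjacent to $v$ for all $v$.

Draw an arc from $u$ to $w$ whenever $\pi(w)$ is adjacent to $u$. For a stable set $R$, let $\mathrm{out}(R)$ be the set of nodes outside $R$ that receive an arc from $R$. Then $N(R)$ is the disjoint union of $\pi(R)$ and $\pi(\mathrm{out}(R))$, so $|\mathrm{out}(R)|=\sigma(R)$. The algorithm in Figure 2 uses these arcs.

```
Search(A, k, L)
  If σ(A*) > k, return
  If |A*| ≥ L, output A* and stop
  U = N[A*],  U' = ∅
  For each u ∈ U
      Add to U' any k+1 out-neighbors of u outside U
      (all of them if there are fewer)
  For each D ⊆ U ∪ U' with |D| ≤ k
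      If |I(G − π(D))| ≥ L, output I(G − π(D)) and stop
  For each w ∈ U'
      Search(A ∪ {w}, k, L)
```

Fig. 2. The Search Algorithm.

**Proposition 17** *Suppose every stable set of $G$ has nonnegative surplus, and let $k,L\ge1$. Running $\mathrm{Search}(\{s\},k,L)$ for all $s\in V$ takes time $(2kL)^{O(k)}n^{O(1)}$. Any output is a stable set with at least $L$ nodes and surplus at most $k$. There is an output if $G$ has a stable set with at least $2^{k+1}L$ nodes and surplus at most $k$.*

**Proof.** The set $I(G-\pi(D))$ has surplus at most zero in $G-\pi(D)$, and hence at most $k$ in $G$. So every output is as stated. By (2), the recursion has at most $k+2$ levels. Whenever $U$ is formed, $|U|\le2L+k$ and $|U\cup U'|\le(2L+k)(k+2)$. This gives the time bound.

Now let $S$ be stable, with $\sigma(S)\le k$ and $|S|\ge2^{k+1}L$. For $s\in S$, let $R_s$ be the set of nodes reachable from $s$ along arcs inside $S$. Then $\mathrm{out}(R_s)\subseteq\mathrm{out}(S)$, so at least $2L$ nodes $s$ give the same set $D=\mathrm{out}(R_s)$. Let $R$ be the union of their sets $R_s$.

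In $G-\pi(D)$, the neighborhood of $R$ is $\pi(R)$, so $R$ is a crown there. Let $I=I(G-\pi(D))$. By Proposition 16, $R$ lies in the closed neighborhood of $I$ in $G-\pi(D)$, which has at most $2|I|$ nodes. Therefore $|I|\ge L$. It remains to show that the algorithm tries $D$, unless it stops earlier.

Fix $s$ with $\mathrm{out}(R_s)=D$, and consider a call with $s\in A\subseteq R_s$. It passes the first line, because $\sigma(A^*)\le\sigma(R_s)\le k$.

If $R_s\not\subseteq U$, then some arc goes from a node $u\in R_s\cap U$ to $R_s\setminus U$. At most $k$ out-neighbors of $u$ lie outside $R_s$, so one of the nodes added to $U'$ for $u$ lies in $R_s$. Hence one of the recursive calls again has $s\in A\subseteq R_s$.

Since the depth is bounded, some such call has $R_s\subseteq U$. In that call, each $u\in R_s$ has at most $k$ out-neighbors outside $U$, and all of them are added to $U'$. Thus $D\subseteq U\cup U'$, and $D$ is tried. ■

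**Theorem 18** *There is an absolute constant $\gamma>0$ with the following property. Given a graph $G$ with $n$ nodes and an integer $\kappa\ge2$, one can compute deterministically, in time $2^{O(\kappa^2)}n^{O(1)}$, a graph $G'$ and an integer $\beta$ such that $\alpha(G)=\alpha(G')+\beta$ and*

$$\sigma(S)\ \ge\ \max\big\{3,\ \min\{\kappa,\ \gamma\log|S|\}\big\}$$

*for every nonempty stable set $S$ of $G'$. Either $G'=G$ or $G'$ has fewer nodes, and the minimum size of a node cover does not increase.*

**Proof.** By Theorem 11, there is an integer constant $\gamma_1\geq1$ such that, whenever $S$ is admissible, $1\le\sigma(S)\le k$, and $|S|\ge L_k=2^{\gamma_1k}$, the gadget for $S$ has at most $|S|$ nodes. Repeatedly perform the first of the following steps that applies.

(1) If $I(G)\ne\emptyset$, delete $N[I(G)]$.

(2) Among the sets $\{v\}^*$ with $v\in V$, let $S$ have minimum surplus. It then has minimum surplus among all nonempty stable sets. If $\sigma(S)=1$, apply Theorem 1. If $\sigma(S)=2$, apply Theorem 6.

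(3) For $k=3,\dots,\kappa$, run the search of Proposition 17 with $L=L_k$. If it outputs a set $S$, apply Theorem 11 to $S$.

When steps (2) and (3) are reached, every nonempty stable set has positive surplus, so the hypotheses of the cited results hold.

Each step replaces $N[S]$, for some nonempty $S$, by at most $|N(S)|$ nodes, and its offset is at most $|S|$. Hence it lowers $|V|$ and does not raise $|V|-\alpha(G)$, which is the minimum size of a node cover. There are at most $n$ steps, and each takes time $2^{O(\kappa^2)}n^{O(1)}$.

At the end, every nonempty stable set has surplus at least three. If $\sigma(S)=k\le\kappa$, then Proposition 17 gives $|S|<2^{k+1}L_k\le2^{(\gamma_1+2)k}$. Take $\gamma=1/(\gamma_1+2)$. ■

With $\kappa=\max\{2,\lceil\sqrt{\log n}\rceil\}$, the running time is polynomial, and every nonempty stable set of $G'$ has surplus at least $\max\{3,\gamma\sqrt{\log|S|}\}$. With $\kappa=\max\{2,\lceil\log n\rceil\}$, the time is $n^{O(\log n)}$, and the surplus is at least $\max\{3,\gamma\log|S|\}$. We do not know whether the second guarantee can be reached in polynomial time.
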